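# Quantitative Information Flow under Imprecise Priors – Hardness and Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yasuoka and Terauchi showed that comparing the information flow of two deterministic loop-free boolean programs is #P-hard for the uniform prior, but only coNP-complete when the comparison must hold for all priors. This paper studies the cases in between. The prior ranges over a *neighborhood* of the uniform distribution, that is, a closed family of priors that is preserved by data processing. Examples are "the $n$-bit secret has at least $n-1$ bits of entropy" and "the prior is within total variation distance $0.01$ of uniform."

We classify all neighborhoods, for comparison up to a constant additive tolerance. For the Shannon entropy, every neighborhood other than the two extremes makes the problem coNEXP-hard for some tolerance. For the min entropy and the guessing entropy, the same holds for every neighborhood other than the mixtures of the two extremes. For those mixtures, with rational weight and tolerance, the problem is in PSPACE.

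We also prove hardness with no tolerance. For every constant $d>0$ and each of the three definitions, comparison over all priors of min entropy at least $n-d$ is coNEXP-hard.

## I. Introduction

The amount that a program leaks about its secret input depends on the distribution of that input, called the *prior*. An analyst rarely knows the prior exactly.

Yasuoka and Terauchi [1] found that ignorance of the prior can make verification easier. They studied whether a program $M_1$ leaks no more than a specification $M_2$, under the definitions based on the Shannon entropy (SE), the min entropy (ME) and the guessing entropy (GE). For the uniform prior, this is #P-hard on loop-free boolean programs. For all priors at once, the three questions coincide with a relation $R(M_1,M_2)$: any two secrets that $M_1$ distinguishes are distinguished by $M_2$. This relation is coNP-complete and can be checked by self composition.

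However, $R$ is very demanding. Let $H$ be a 64-bit password and $g$ a constant, and consider

$$M_1\equiv \texttt{if } H=g \texttt{ then } O:=0 \texttt{ else } O:=1,\qquad M_2\equiv O:=H \bmod 256 .$$

Here $R(M_1,M_2)$ fails. The witness is a prior concentrated on $g$ and one other password with the same last byte. Yet for every prior with at least 63 bits of min entropy, $M_1$ leaks less than $M_2$ under all three definitions. One would therefore like to extend the method of [1] so that it quantifies only over plausible priors.

We show that no efficient extension of this kind exists. We treat every *neighborhood* $P$ of the uniform distribution $U$ (Definition II.1), which includes the balls around $U$ in the standard divergences. The problem $C^q_{\mathcal Y}[P]$ asks whether, for all priors in $P$, the $\mathcal Y$-leakage of $M_1$ exceeds that of $M_2$ by at most the constant $q$. A special role is played by the *contamination* neighborhoods

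$$E_\varepsilon=\{(1-\varepsilon)U+\varepsilon\nu \mid \nu \text{ any prior}\},\qquad 0\le\varepsilon\le1 .$$

The two cases of [1] are $E_0$ and $E_1$. For deterministic loop-free boolean programs, we prove the following negative results.

- If $P$ is neither $E_0$ nor $E_1$, then $C^q_{SE}[P]$ is coNEXP-hard for some rational $q$.
- If $P$ is not of the form $E_\varepsilon$, then each of $C^q_{ME}[P]$ and $C^q_{GE}[P]$ is coNEXP-hard for some rational $q$.
- We can take $q=0$ for all three definitions when $P$ consists of the priors of min entropy at least $n-d$, for any constant $d>0$. For ME and GE, we can take $q=0$ for every $P\ne E_0$ in which the largest possible probability of a secret tends to $0$ as $n$ grows.

The exceptions are real. In the cases excluded by the first two items, the problem is in PSPACE for all rational $\varepsilon$ and $q$.

A coNEXP-hard problem is, unconditionally, in neither NP nor coNP. So the coNP bound of [1] is provably lost once the secret is assumed to have $n-1$ bits of min entropy. Unless EXP = NEXP, no polynomial-time transformation reduces that problem to a safety check on boolean programs, even with loops and recursion. The results also separate the three definitions: for $E_{1/2}$, comparison with a suitable tolerance is coNEXP-hard for SE, while it is in PSPACE for ME and GE.

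Section II fixes the definitions. Sections III and IV give the hardness results with and without tolerance, and Section V treats the exceptions. Section VI reviews earlier work, and Section VII lists what remains open. The hardness proofs for SE are in the main text. Appendix A proves the supporting lemmas, and Appendix B gives the hardness proofs for ME and GE.

## II. Preliminaries

We use the deterministic loop-free boolean programs of [1]. Variables that a program initializes do not count as inputs, so these programs can evaluate boolean circuits. A program $M$ is a function on $X=\{0,1\}^n$, and we put $N=2^n$. The *cells* of $M$ are the nonempty preimages of its outputs. Throughout, $z$ ranges over the cells of $M_1$ and $y$ over the cells of $M_2$. The *density* of $S\subseteq X$ is $|S|/N$. Logarithms have base 2.

For a prior $\mu$ and $\mathcal Y\in\{SE,ME,GE\}$, the leakage $\mathcal Y[\mu](M)$ is the corresponding entropy of the input minus its conditional entropy given the output [1]. We only need the difference

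$$\Delta_{\mathcal Y}(\mu)=\mathcal Y[\mu](M_1)-\mathcal Y[\mu](M_2).$$

Low security inputs need no separate treatment. The difference is unchanged if they are made part of the secret and both programs output them.

For a nonnegative vector $w$ with sum $|w|$, let $Q(w)=\sum_i w_i\log(|w|/w_i)$. This function is continuous, concave, homogeneous of degree one, and nondecreasing in each coordinate. We have

$$\Delta_{SE}(\mu)=\sum_y Q(\mu|_y)-\sum_z Q(\mu|_z). \tag{1}$$

Gibbs' inequality states that, for $s_i\ge0$,

$$Q(w)-\sum_i w_i\log(1/s_i)\le |w|\log\sum_i s_i. \tag{2}$$

For the min entropy, $\Delta_{ME}(\mu)=\log(V_1/V_2)$, where $V_1=\sum_z\max_{x\in z}\mu(x)$ and $V_2=\sum_y\max_{x\in y}\mu(x)$. The conditional guessing entropy is $1$ plus the sum of $\min(\mu(x),\mu(x'))$ over all pairs $\{x,x'\}$ in a common cell. This is because the $i$-th most likely input of a cell supplies the minimum in $i-1$ pairs. Define

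$$\varphi_\lambda(S)=|M_1(S)|-\lambda|M_2(S)|,\qquad \varphi_{GE}(S)=\sum_y\binom{|S\cap y|}{2}-\sum_z\binom{|S\cap z|}{2},$$

and, for either choice of $\varphi$,

$$I(\mu)=\int_0^\infty\varphi(\{x\mid\mu(x)>t\})\,dt. \tag{3}$$

Then $I(\mu)=V_1-\lambda V_2$ for $\varphi_\lambda$, and $I(\mu)=\Delta_{GE}(\mu)$ for $\varphi_{GE}$. It follows from (3) that

$$I((1-\varepsilon)U+\varepsilon\nu)=(1-\varepsilon)\varphi(X)/N+\varepsilon I(\nu). \tag{4}$$

**Definition II.1 (Neighborhood).** A neighborhood is a sequence $P=(P_n)_{n\ge1}$, where $P_n$ is a nonempty closed set of priors on $\{0,1\}^n$, with the following property. Every randomized map from $\{0,1\}^n$ to $\{0,1\}^{n'}$ that sends the uniform distribution to the uniform distribution sends $P_n$ into $P_{n'}$.

By the data processing inequality, a bound on the total variation, Hellinger, Kullback–Leibler or Rényi divergence from $U$ defines a neighborhood. In particular, so does the requirement that the Shannon or the min entropy be at least $n-d$. We write $D_\Lambda=\{\mu\mid \max_x\mu(x)\le\Lambda/N\}$ for the priors of min entropy at least $n-\log\Lambda$. Each $E_\varepsilon$ is also a neighborhood. Neighborhoods need not be convex or computable.

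**Definition II.2 (Comparison Problem).** $C^q_{\mathcal Y}[P]$ is the set of pairs $(M_1,M_2)$, with a common number $n$ of input bits, such that $\Delta_{\mathcal Y}(\mu)\le q$ for all $\mu\in P_n$.

The *profile* of $\mu$ is the nonincreasing step function $W$ on $(0,1)$ that takes each of the values $N\mu(x)$ on an interval of length $1/N$. Its integral is $1$. If $t:X\to[0,1]$ has mean at most $s$, then

$$\sum_x t(x)\mu(x)\le\int_0^sW. \tag{5}$$

Let $\mathcal W$ be the set of profiles of all priors in all $P_n$, and put

$$\rho(s)=\sup_{W\in\mathcal W}\int_0^sW,\qquad \sigma=\lim_{s\to0}\rho(s).$$

The function $\rho$ is nondecreasing and $\rho(s)/s$ is nonincreasing, so $\rho$ is continuous on $(0,1]$.

**Lemma II.3.** *Let $W\in\mathcal W$. Partition $(0,1)$ into measurable sets $I_j$ and $X$ into sets $X_j$, so that the density of $X_j$ is the measure of $I_j$. Then the prior that spreads mass $\int_{I_j}W$ evenly over each $X_j$ belongs to $P_n$.*

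**Lemma II.4.** *We have $P\supseteq E_\sigma$. If $P\neq E_\sigma$, then $\rho(\alpha)>\sigma+(1-\sigma)\alpha$ for some $\alpha\in(0,1)$.*

By Lemma II.3, $\sigma$ is the limit, as $n$ grows, of the largest probability that a prior in $P_n$ gives to one secret. We call it the *spike* of $P$. Requiring Shannon or min entropy at least $n-d$ gives $\sigma=0$.

## III. Hardness of Comparison over Neighborhoods

The following two theorems are our main results. Hardness is under polynomial-time many-one reductions.

**Theorem III.1.** *Let $P$ be a neighborhood other than $E_0$ and $E_1$. Then $C^q_{SE}[P]$ is coNEXP-hard for some rational $q>0$.*

**Theorem III.2.** *Let $P$ be a neighborhood that is not of the form $E_\varepsilon$, and let $\mathcal Y$ be ME or GE. Then $C^q_{\mathcal Y}[P]$ is coNEXP-hard for some rational $q>0$.*

The idea is to let the cells of the two programs encode an exponentially large exact cover problem. A prior that favors the inputs of an exact cover makes $\Delta$ large. The difficulty is that $P$ is arbitrary, so we know neither the worst prior nor its value. We therefore produce a constant gap, which lets us fix the threshold $q$ without computing it.

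### A. Triple Systems

A *triple system* is a set $T$ of $3m$ points with two partitions into $m$ classes of size three. The classes of the first are called *rows*, and those of the second *triples*.

- $T$ is *colorable* if its rows can be given three colors so that every triple has one point of each color. The color classes $T_1,T_2,T_3$ then have $m$ points each.
- $T$ is *$\delta$-frustrated* if, for every union $S$ of rows, at least $\delta m$ triples $z$ have $|S\cap z|\ne1$.

A *succinct* system has the points $0,\dots,3m-1$, with rows formed by consecutive points. It is given by $m$ in binary and a circuit that maps each point to a name of its triple.

**Lemma III.3.** *There is a constant $\delta\in(0,1)$ such that it is NEXP-hard to distinguish colorable succinct systems from $\delta$-frustrated ones, even when $m/3$ is a power of two.*

We fix this $\delta$ and say simply *frustrated*. Both properties are preserved by taking disjoint copies of a system.

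Given $l<h$ and $w:T\to[l,h]$, call a point *high* if its weight is within $(h-l)/4$ of $h$, and *low* if it is within $(h-l)/4$ of $l$. A triple is *tidy* if it has one high and two low points. A row is *split* if it has both a high and a low point.

**Lemma III.4.** *Let $T$ be frustrated.*

1. *For any $w:T\to[l,h]$, the untidy triples and the split rows together number at least $\delta m/3$.*
2. *Let $s_x\ge0$ sum to $1$ on every triple, and let $u_y$ be the mean of $s$ on the row $y$. Then $\sum_yu_y=m/3$ and $\sum_y\min(u_y,1-u_y)\ge\delta m/3$.*

Each of our reductions divides $X$ into a constant number of *regions*, so that no cell meets two regions. One region is built from disjoint copies of the given system. We call their union $T$ and its number of rows $m$. Unless stated otherwise, the rows are cells of $M_2$ and the triples are cells of $M_1$. In a *$j$-region*, the cells of $M_2$ have size $j$ and those of $M_1$ are singletons.

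The densities of the regions, like all other parameters, are constants that do not depend on the given system. Each region consists of identical blocks, whose size is a constant times a power of two, and one region has blocks whose size is a power of two. We take the density of every other region to be a dyadic rational multiple of its constant. All blocks then fit exactly when $n$ exceeds the logarithm of the system's size by a large constant. Such densities are dense in $[0,1]$, which is all that we need. The two programs can be written down in polynomial time.

To prove hardness for some $q>0$, it suffices to find constants $v_-<v_+$ with $v_+>0$ such that $\sup_{\mu\in P_n}\Delta(\mu)$ is at least $v_+$ for colorable systems and at most $v_-$ for frustrated ones. Any positive rational $q$ strictly between them will do.

### B. Proof of Theorem III.1

Write $\Delta=\Delta_{SE}$. Since $P\ne E_1$, Lemma II.4 gives $\sigma<1$. We distinguish three cases.

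**Case 1: the profiles are bounded by a common constant $h_{\max}$.**

Give $T$ a small density $\tau$, and make the rest of $X$ a 1-region. For $w\in\mathbb R_{\ge0}^3$, let $\pi(w)=|w|\log3-Q(w)$. This function is convex and nonnegative, and it vanishes only on constant vectors. With $w=N\mu$, equation (1) becomes

$$N\Delta(\mu)=\sum_{\text{triples }z}\pi(w|_z)-\sum_{\text{rows }y}\pi(w|_y). \tag{6}$$

We claim that, for $0\le l<h$, the maximizers of $\pi$ on $[l,h]^3$ are exactly the permutations of $(h,l,l)$. Let $F(x)=x\log x$ and

$$G(p)=pF(h)+(1-p)F(l)-F(l+p(h-l)).$$

Then $\pi(h,l,l)=3G(1/3)$ and $\pi(h,h,l)=3G(2/3)$. The function $G''$ is strictly increasing, so $G(p)-G(1-p)$ is strictly concave on $[0,1/2]$. It vanishes at both ends, and hence $G(1/3)>G(2/3)$. This identifies the maximizing vertices. The maximizers of a convex function on a cube form a union of faces, and no two of these three vertices are adjacent. The claim follows.

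Let $p^*$ be the supremum of $\pi(h,l,l)$, where $h$ and $l$ are the largest and smallest values of a profile in $\mathcal W$. It is finite, and it is positive because $P\ne E_0$.

Suppose that $T$ is frustrated, and let $h$ and $l$ be the extreme values of $N\mu$ for some $\mu\in P_n$. If $\pi(h,l,l)<p^*/2$, then (6) gives $\Delta(\mu)\le\tau p^*/6$. The pairs $0\le l\le h\le h_{\max}$ with $\pi(h,l,l)\ge p^*/2$ form a compact set on which $l<h$. By the claim and compactness, there is one constant $\gamma>0$ for all these pairs such that an untidy triple has $\pi\le\pi(h,l,l)-\gamma$ and a split row has $\pi\ge\gamma$. Lemma III.4(1) now shows that, in either case,

$$\Delta(\mu)\le\frac\tau3(p^*-\gamma'),\qquad \gamma'=\min(p^*/2,\ \gamma\delta/3).$$

The constant $\gamma'$ does not depend on $\tau$.

Choose $W\in\mathcal W$ whose extreme values satisfy $\pi(h,l,l)>p^*-\gamma'/2$. Since $W$ is a step function, we can choose $\tau$ so small that $W=h$ on $(0,\tau/3)$ and $W=l$ on $(1-2\tau/3,1)$. If $T$ is colorable, Lemma II.3 gives a prior in $P_n$ with $N\mu=h$ on $T_1$ and $N\mu=l$ on $T_2\cup T_3$. By (6), it has $\Delta(\mu)>\frac\tau3(p^*-\gamma'/2)$. This is the required gap.

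In the other two cases we use *shares*. For a point $x$ of a triple $z$, let $s_x=\mu(x)/\mu(z)$, or $1/3$ if $\mu(z)=0$. Let $u_y$ be the mean share in the row $y$. Then

$$\sum_{\text{triples }z}Q(\mu|_z)=\sum_{x\in T}\mu(x)\log(1/s_x). \tag{7}$$

**Case 2: the profiles have no common bound, and $\sigma=0$.**

Let $g(\alpha)=\rho(\alpha)/\alpha\ge1$. By assumption, $g$ is unbounded as $\alpha\to0$. We first show that some $\alpha\in(0,1/3)$ satisfies

$$\rho(\alpha)-\rho((1-\delta)\alpha)>8\alpha\log(g(\alpha)+2). \tag{8}$$

Suppose not, and let $\theta=1-\delta$. Sum the opposite inequalities at $\alpha,\theta\alpha,\theta^2\alpha,\dots$. Since $\sigma=0$ and $g(\theta^j\alpha)\le\theta^{-j}g(\alpha)$, we get

$$g(\alpha)\le8\sum_{j\ge0}\theta^j\big(\log(g(\alpha)+2)+j\log(1/\theta)\big)=c_1\log(g(\alpha)+2)+c_2,$$

where $c_1$ and $c_2$ depend only on $\delta$. This bounds $g$, which is a contradiction.

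By continuity, (8) holds on a nonempty open set. Fix $\alpha$ in this set. Give $T$ density $3\alpha$, and make the rest of $X$ a 2-region.

Suppose that $T$ is frustrated. By (1), (7) and (2),

$$\Delta(\mu)\le\mu(X\setminus T)+\sum_{\text{rows }y}\mu(y)\log(3u_y).$$

For $u\in[0,1]$ we have $\log u\le-(1-u)\log e\le-2(1-u)\log(3/2)$. Hence $\log(3u)\le1+(2u-1)^+\log(3/2)$. Also $(2u-1)^+=u-\min(u,1-u)$. By Lemma III.4(2), the function that equals $(2u_y-1)^+$ on each row $y$ and $0$ outside $T$ has mean at most $(1-\delta)\alpha$. So (5) gives

$$\Delta(\mu)\le1+\rho((1-\delta)\alpha)\log(3/2).$$

Suppose that $T$ is colorable, and let $W\in\mathcal W$. Apply Lemma II.3, matching $(0,\alpha)$ with $T_1$ and $(\alpha,1)$ with $X\setminus T_1$. Then $N\mu$ equals $h=\alpha^{-1}\int_0^\alpha W\le g(\alpha)$ on $T_1$, and some $l\le1$ elsewhere. Therefore

$$\Delta(\mu)=1+\mu(T)\log(3/2)-\alpha Q(h,l,l).$$

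Writing $g=g(\alpha)$, we have

$$Q(h,l,l)\le Q(g,1,1)\le2\log e+2\log(g+2)\le4\log(g+2).$$

Taking the supremum over $W$ gives

$$\sup_\mu\Delta(\mu)\ge1+\rho(\alpha)\log(3/2)-4\alpha\log(g+2).$$

Since $8\log(3/2)>4$, inequality (8) gives the gap.

**Case 3: $0<\sigma<1$.**

A prior can now put constant mass on a single row, which defeats the previous constructions. We give that mass a more profitable place to go, and we attach extra inputs to the rows so that it pays to spread part of it over an exact cover.

Fix a power of two $K\ge8$ with

$$\sigma\ge\frac2{\log K-1}+\frac3{K-3}. \tag{9}$$

Put $\kappa(u)=\log\frac K{K-3u}$ and $\kappa_1=\kappa(1)\le1$. Fix a dyadic $\alpha\in(0,1/3)$ with $\rho(\alpha)<1$. Let $r$ be a large power of two, and let $\eta=9\alpha/r$.

Give $T$ density $\eta$. To each row attach $r$ new inputs, its *ballast*. The ballast of a row is one cell of $M_1$, and the row together with its ballast is one cell of $M_2$. The total density of the ballast is $3\alpha$. Add a $K$-region $A$ of density $\eta$, and make the rest of $X$ a 1-region. Define

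$$v(s)=\sup_{W\in\mathcal W}\Big[(\log K-\kappa_1)\int_0^sW+\kappa_1\int_0^\alpha W\Big].$$

As $s\to0$, this decreases to a limit $v_0\ge(\log K-\kappa_1)\sigma>0$.

Suppose that $T$ is frustrated. Let $a_y$ be the mass of the ballast of the row $y$, and let $w_y$ be the vector of the masses of its three points. The two cells that contain this ballast together contribute $Q(a_y,w_y)$ to (1). Apply (2) with the weight $1-3u_y/K$ on $a_y$ and the weight $s_x/K$ on each point $x$. These weights sum to $1$, so (7) gives

$$\Delta(\mu)\le\mu(T\cup A)\log K+\sum_y\kappa(u_y)a_y.$$

The function $\kappa$ is strictly convex and $\kappa(0)=0$. Hence $\kappa(u)/\kappa_1\le u-c\min(u,1-u)$, where $c=1-2\kappa(1/2)/\kappa_1>0$. Consider the function that is $1$ on $T\cup A$, $\kappa(u_y)/\kappa_1$ on the ballast of $y$, and $0$ elsewhere. By Lemma III.4(2), its mean is at most $2\eta+(1-c\delta)\alpha$. So (5) gives, for the profile $W$ of $\mu$,

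$$\Delta(\mu)\le(\log K-\kappa_1)\int_0^{2\eta}W+\kappa_1\int_0^{2\eta+(1-c\delta)\alpha}W.$$

On $(0,\alpha)$ we have $W\ge\int_\alpha^1W\ge1-\rho(\alpha)$. Hence, for small $\eta$,

$$\Delta(\mu)\le v(2\eta)-\kappa_1(c\delta\alpha-2\eta)(1-\rho(\alpha)). \tag{10}$$

As $\eta\to0$, the right side tends to a number smaller than $v_0$.

Suppose that $T$ is colorable. Choose $W$ within $\eta\le1$ of the supremum $v(\eta/3)$. Put $p=\int_0^{\eta/3}W$ and $a=\int_{\eta/3}^\alpha W$. Then

$$p\log K+a\kappa_1\ge v_0-\eta.$$

Since $p+a\le1$, this implies $p\ge\sigma-2/(\log K-1)$. By (9), $p\ge3a/(K-3)$.

Cut $(0,\eta/3)$ into two intervals, the first carrying mass $3a/(K-3)$. Assign the first to $T_1$ and the second to $A$. Assign $(\eta/3,\alpha)$ to the ballast $B_1$ of the rows of the first color. Complete these three sets, and $T\setminus T_1$, to their required measures with pieces of $(\alpha,1)$. These pieces have total length $2\eta$, and hence total mass at most $2\eta/\alpha$. Divide what remains between the other ballast $B'$ and the 1-region, and apply Lemma II.3.

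Let $x_0,x_1,x',b_1,b'$ be the resulting masses of $A$, $T_1$, $T\setminus T_1$, $B_1$, $B'$. By homogeneity,

$$\Delta(\mu)=x_0\log K+Q\big(b_1,\tfrac{x_1}3,\tfrac{x_1}3,\tfrac{x_1}3\big)+Q\big(b',\tfrac{x'}3,\tfrac{x'}3,\tfrac{x'}3\big)-Q\big(x_1,\tfrac{x'}2,\tfrac{x'}2\big).$$

This is a fixed, uniformly continuous function of the five masses. At $x'=0$, $b_1=a$, $x_1=3a/(K-3)$ and $x_0=p-x_1$, it equals $p\log K+a\kappa_1$. The actual masses are within $2\eta/\alpha$ of these values. So $\Delta(\mu)\ge v_0-o(1)$ as $\eta\to0$, with an error that does not depend on the system. Together with (10), this gives the gap for a large enough constant $r$. ∎

## IV. Removing the Tolerance

The comparison problem of [1] is the case $q=0$. It is already hard under ordinary entropy assumptions.

**Theorem IV.1.** *For every $\Lambda>1$, the problem $C^0_{SE}[D_\Lambda]$ is coNEXP-hard.*

**Theorem IV.2.** *Let $P\ne E_0$ be a neighborhood with spike $\sigma=0$. Then $C^0_{ME}[P]$ and $C^0_{GE}[P]$ are coNEXP-hard. For $P=D_\Lambda$ with rational $\Lambda>1$, both are coNEXP-complete.*

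Some restriction on the spike is necessary, so the tolerance cannot be dropped from Theorem III.2. Indeed, if $\sigma\ge2/3$, then $C^0_{ME}[P]=R$. One inclusion is proved in [1]. For the other, suppose that $M_1$ distinguishes two inputs and $M_2$ does not, and let $\nu$ be uniform on them. The prior $(1-\sigma)U+\sigma\nu$ is in $P$ by Lemma II.4. By (4), it has $V_1-V_2>-(1-\sigma)+\sigma/2\ge0$.

### A. Proof of Theorem IV.1

To *add $b$ anchors* to $T$ means the following. We add $b$ new inputs to the $M_1$-cell of every triple. For each $j\le b$, we group the $j$-th anchors of the triples into $M_2$-cells of size $K$, a power of two.

We use four regions.

- The system $T$ with four anchors and $K=8$, of total density $\tau$.
- A 2-region $A$, of density $\alpha$.
- A region $B$, of density $\beta$, in which the cells of $M_1$ are pairs and those of $M_2$ are singletons.
- The rest of $X$, which is one cell of $M_1$ and consists of singleton cells of $M_2$.

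Extend (1) to all $w\in[0,1]^X$, and call the result $\Phi(w)$. If $\mu\in D_\Lambda$, then $w=N\mu/\Lambda$ lies in $[0,1]^X$, has $|w|=N/\Lambda$, and satisfies $\Phi(w)=|w|\Delta_{SE}(\mu)$. Let $c=2.2$, and let $y(x)$ be the $M_2$-cell of $x$. Then

$$\Phi(w)+c|w|=\sum_zG_z(w)-\sum_y\Big(\sum_{x\in y}w_x\log|y|-Q(w|_y)\Big), \tag{11}$$

where

$$G_z(w)=\sum_{x\in z}(\log|y(x)|+c)w_x-Q(w|_z).$$

Each term of the second sum in (11) is nonnegative, and it vanishes exactly when $w$ is constant on $y$. Each $G_z$ is convex, so its maximum is attained at a 0/1 vector. On such vectors, switching on a $t$-th input of $z$ increases $Q$ by $d_t=t\log t-(t-1)\log(t-1)$. The $d_t$ increase without bound, and

$$d_2=2<c,\qquad d_5<3.61<\log3+c<3.9<d_6,\qquad d_7<4.2<\log8+c.$$

So on $A$ and $B$, the function $G_z$ is maximized by all ones. On the last region its maximum is bounded by an absolute constant. On an anchored triple, the maximizing vertices have all four anchors and exactly one point equal to $1$. No two of them are adjacent, so they are the only maximizers. Summing the maxima gives $N(\Phi^*+cf^*)+O(1)$, where

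$$f^*=\tfrac57\tau+\alpha+\beta,\qquad \Phi^*=\tfrac\tau7(12+\log3-5\log5)+\alpha-\beta.$$

Suppose that $T$ is frustrated. By compactness, each untidy triple and each split row lowers (11) by a positive absolute constant. By Lemma III.4(1), there is an absolute constant $\gamma>0$ such that every $w$ with $|w|=N/\Lambda$ satisfies

$$\Phi(w)\le N\big(\Phi^*+c(f^*-1/\Lambda)-\gamma\tau\big)+O(1). \tag{12}$$

Take $\tau$ small. Then choose $\alpha$ and $\beta$ near $1/(2\Lambda)$ so that $\Phi^*$ and $f^*-1/\Lambda$ both lie in $(0,\gamma\tau/4)$. For small $\tau$ we have $\tau+\alpha+\beta<1$, so the regions fit. The right side of (12) is now negative for large $N$, and hence $(M_1,M_2)\in C^0_{SE}[D_\Lambda]$.

If $T$ is colorable, take the uniform prior on the union of $T_1$, the anchors, $A$ and $B$. This set has density $f^*>1/\Lambda$, so the prior is in $D_\Lambda$. It has $\Delta_{SE}=\Phi^*/f^*>0$. ∎

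## V. The Exceptional Neighborhoods

We now show that the exceptions in Theorems III.1 and III.2 cannot be removed unless PSPACE = NEXP.

**Theorem V.1.** *For all rational $\varepsilon\in[0,1]$ and rational $q$, the problems $C^q_{ME}[E_\varepsilon]$ and $C^q_{GE}[E_\varepsilon]$ are in PSPACE.*

**Theorem V.2.** *For all rational $q$, the problem $C^q_{SE}[E_0]$ is in PSPACE and $C^q_{SE}[E_1]$ is in coNP.*

Theorem V.2 follows by known methods [2, 4, 5]. Appendix B includes a short proof.

### A. Proof of Theorem V.1

For ME, we must decide whether $\max I\le0$ for $\varphi_\lambda$ with $\lambda=2^q$. For GE, we must decide whether $\max I\le q$ for $\varphi_{GE}$. Every prior $\nu$ satisfies $\int_0^\infty|\{\nu>t\}|\,dt=1$, and the uniform prior on $S$ has $I=\varphi(S)/|S|$. So (3) and (4) give

$$\max_{\mu\in E_\varepsilon}I(\mu)=(1-\varepsilon)\frac{\varphi(X)}N+\varepsilon\max_{S\ne\emptyset}\frac{\varphi(S)}{|S|}.$$

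Both set functions satisfy $\varphi(S)\le\sum_y\varphi(S\cap y)$. Hence we may assume that $S$ lies in one cell $y$ of $M_2$.

For ME, let $j=|M_1(y)|$. The best ratio within $y$ is the larger of $(j-\lambda)/j$ and $(j-\lambda)/|y|$. These are attained by taking one input for each output of $M_1$, and by taking $S=y$, respectively.

For GE, $\varphi(S)$ counts the pairs in $S$ that $M_1$ distinguishes. Let $e$ be the number of elements of $S$ outside its largest $M_1$-class. Then $\varphi(S)\le e|S|$, and adding any element of $y$ creates at least $e$ new pairs. So the ratio never decreases as $S$ grows, and $S=y$ is best.

All these counts can be computed in polynomial space, and they have polynomially many bits. Since $q$ is a fixed rational, comparing a rational number with $2^q$ takes polynomial time. ∎

## VI. Related Work

The closest work is that of Yasuoka and Terauchi. They introduced the comparison problems and treated $E_0$ and $E_1$ [1], and later proved PP-hardness of bounding the leakage of one program [2]. For boolean programs with loops or recursion, bounding problems were studied by Černý, Chatterjee and Henzinger [3], Chadha and Ummels [4], and Chadha, Kini and Viswanathan [5]. The resulting complexities are PSPACE with loops and EXPTIME with recursion. Our programs have neither feature. The higher complexity comes entirely from quantifying over the prior.

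Orderings that hold for all priors were developed further by Malacaria [6] and, for probabilistic channels, by McIver et al. [7]. Alvim et al. [8] study the cost of maximizing leakage over priors and gain functions for explicitly given channels. Wu et al. [9] place an entropy lower bound on the prior and give alternating optimization methods for the worst-case leakage. Bruno and Vaccaro [10] prove NP-hardness of the information bottleneck and the privacy funnel, in which the optimization is over a channel. We know of no earlier classification of comparison problems by the family of priors.

Several of our tools are standard. Contamination neighborhoods come from Huber's robust statistics [11]. Maps that preserve the uniform distribution, and their description by integrals of profiles, belong to the theory of majorization; see Gour et al. [12]. Formula (3) is the Choquet integral, or Lovász extension [13]. Lemma III.3 combines the PCP theorem of Jeronimo and Wu [14] with the expander replacement of Papadimitriou and Yannakakis [15] and classical gadgets for coloring and exact cover.

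## VII. Conclusion

We have classified the neighborhoods of the uniform prior by the complexity of comparing deterministic loop-free boolean programs up to a constant tolerance. For the Shannon entropy, only the two cases of [1] escape our coNEXP-hardness result. For the min entropy and the guessing entropy, only their mixtures do. Under a min-entropy assumption, hardness holds for all three definitions with no tolerance.

The classification at tolerance zero is incomplete. We have not settled SE for neighborhoods other than $E_0$, $E_1$ and $D_\Lambda$, nor ME and GE for general neighborhoods with a positive spike. The most natural open case is SE under a lower bound on the Shannon entropy of the secret.

## Appendix A. Supporting Lemmas

**Proof of Lemma II.3.** Let $W$ be the profile of $\mu\in P_{n'}$. Given an input of length $n'$, choose a uniform point in its interval of $(0,1)$. If the point lies in $I_j$, output a uniform element of $X_j$. This map preserves the uniform distribution and sends $\mu$ to the stated prior. ∎

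**Proof of Lemma II.4.** The function $s\mapsto\int_0^sW$ is concave. So for $s<\alpha$,

$$\rho(\alpha)\ge\rho(s)+(1-\rho(s))\frac{\alpha-s}{1-s}.$$

Letting $s\to0$ gives $\rho(\alpha)\ge\sigma+(1-\sigma)\alpha$.

By Lemma II.3 and closedness, $P_n$ contains the prior that has mass $\rho(1/N)$ at $0^n$ and is uniform elsewhere. This prior is a mixture of $U$ with the point mass at $0^n$, in which the point mass has some weight $\beta\ge\sigma$. Taking the bitwise exclusive or with an independent sample from $\nu$ preserves $U$, and it turns this prior into $(1-\beta)U+\beta\nu$. Hence $P\supseteq E_\sigma$.

If $\rho(\alpha)=\sigma+(1-\sigma)\alpha$ for all $\alpha$, then every $\mu\in P_n$ satisfies $\min\mu\ge1-\rho(1-1/N)=(1-\sigma)/N$. Hence $P\subseteq E_\sigma$. ∎

**Proof of Lemma III.3.** We use the following result of Jeronimo and Wu [14, Theorem A.1].

> There is a constant $\kappa<1$ for which it is NEXP-hard to distinguish satisfiable systems of $2^{\mathrm{poly}}$ boolean constraints of constant arity from systems in which no assignment satisfies more than a $\kappa$ fraction. This holds for *doubly explicit* systems. In such a system, one can compute each constraint and its variables in polynomial time. For each variable, one can also compute in polynomial time the number of constraints containing it, the $i$-th of them, and the position of a given one in that list.

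Let $C$ be the number of constraints.

*Step 1: a graph of bounded degree.* Replace each constraint by the usual constant-size 3-coloring gadget [16]. It has a private palette triangle and a private terminal for each of its variables. Relative to the palette, its proper colorings induce exactly the satisfying assignments on the terminals.

The terminals of one variable form a *cloud*, and so do the copies of each of the three palette vertices. On a cloud of size $d$, place the Gabber–Galil graph [17] with $\lceil\sqrt d\rceil^2$ vertices, identifying vertices whose indices agree modulo $d$. The Gabber–Galil graphs have constant degree, constant edge expansion and polynomial-time neighbor lists. Each cloud vertex receives between one and four of their vertices, so these properties persist. Drop loops, and replace each remaining edge by two adjacent new vertices joined to both ends. In a proper coloring, this forces the ends to have equal colors.

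The resulting graph has bounded degree and $O(C)$ vertices. It is 3-colorable if the constraints are satisfiable.

Conversely, suppose that a coloring has at most $\eta C$ monochromatic edges. By expansion, all but $O(\eta C)$ cloud vertices have the most frequent color of their cloud. So all but $O(\eta C)$ constraint gadgets are properly colored and agree with these most frequent colors. The most frequent colors therefore define an assignment that satisfies all but $O(\eta C)$ constraints. For a no-instance, this is impossible when $\eta$ is a small enough constant.

*Step 2: long rows.* Let $D$ be a multiple of three that exceeds the maximum degree. Call the vertices and the edges of the graph *nodes*. Give each node $v$ three *long rows* $(v,a)$, for $a\in\mathbb Z_3$, of $D$ points each. For each edge $e=uv$ and each $a$, form a triple with one point from each of $(u,a)$, $(v,a)$ and $(e,a)$. Group the remaining points of each node into triples that take one point from each of its three long rows. Every node has at least one such triple.

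Given a proper coloring $\chi$ with values in $\mathbb Z_3$, extend it by giving each edge the color missing at its ends. Color the long row $(v,a)$ with $a-\chi(v)$. Every triple then receives all three colors.

*Step 3: rows of size three.* Replace each long row by rows $r_0,\dots,r_{D-1}$, each of which keeps one old point and gets two new ones. Form the groups $\{r_{3i},r_{3i+1},r_{3i+2}\}$ and $\{r_{3i+1},r_{3i+2},r_{3i+3}\}$, with indices modulo $D$. For each group, add two new rows $p,p'$ and three triples. Each of these triples joins a new point of one member of the group with a point of $p$ and a point of $p'$. Colorability is preserved: the $r_j$ keep the old color, and $p,p'$ take the other two.

If a union $S$ of rows meets the three triples of a group exactly once each, then it contains all or none of the group. The groups overlap in a connected way. So if $S$ meets every triple internal to a node $v$ exactly once, it selects exactly one long row $(v,a)$, and we color $v$ with $a$. Two adjacent vertices of the same color would put two points of $S$ in a triple of their edge. Thus, if $S$ fails on $t$ triples, we obtain a coloring with $O(t)$ monochromatic edges. Since $m=O(C)$, Step 1 shows that no-instances give $\delta$-frustrated systems for a constant $\delta$.

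To number the points, reserve a constant number of vertex and edge slots for each constraint, and treat unused slots as isolated nodes. Each node owns exactly $7D$ rows. Double explicitness lets us name the triple of any point in polynomial time. Finally, add $3\times3$ grids, whose columns are the triples, until $m/3$ is a power of two. This at most halves $\delta$. ∎

**Proof of Lemma III.4.** (1) Let $S$ be the union of the rows that contain a high point. A tidy triple that meets no split row has exactly one point in $S$. A row meets at most three triples. So the number of untidy triples plus three times the number of split rows is at least $\delta m$.

(2) The first identity is immediate. Let $S$ be the union of the rows with $u_y>1/2$. Then

$$\sum_x|s_x-\mathbf 1_S(x)|=3\sum_y\min(u_y,1-u_y).$$

Each triple with $|S\cap z|\ne1$ contributes at least $1$ to the left side. ∎

## Appendix B. Deferred Proofs

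Let $\varphi$ be $\varphi_\lambda$ with $\lambda>0$, or $\varphi_{GE}$. Both are additive over regions. We say that a region has *slopes* $c_1\ge\dots\ge c_r$, with part sizes $n_1,\dots,n_r$ that sum to its size, if

$$\varphi(S)-c|S|\le\sum_i(c_i-c)^+n_i \tag{13}$$

for all its subsets $S$ and all real $c$. The region is *tight* if it can be partitioned into sets $X_i$ of these sizes with $\varphi(X_1\cup\dots\cup X_i)=\sum_{j\le i}c_jn_j$ for every $i$. A $j$-region is tight with a single slope, namely $1-\lambda/j$ for $\varphi_\lambda$ and $(j-1)/2$ for $\varphi_{GE}$.

A *test region* is built from $T$. It has slopes, and a *window*, which is the open interval between two consecutive slopes. We require two properties.

- If $T$ is colorable, the region is tight.
- If $T$ is frustrated and $c$ is in the window, then the right side of (13) can be lowered by $\gamma$ times the size of the region. Here $\gamma>0$ may depend on $c$ and on the construction, but not on $T$.

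**Lemma B.1.** *Let $k\ge1$ and $b\ge0$ be integers.*

1. *For $\varphi_\lambda$, there is a test region with three equal parts, slopes $(1-\frac\lambda{3k},-\frac\lambda{3k},-\frac\lambda{3k})$, and window $(-\frac\lambda{3k},1-\frac\lambda{3k})$.*
2. *For $\varphi_{GE}$, there is a test region with window $(-b,k-b)$. For $b=0$ it has three equal parts and slopes $(k,0,-k)$.*

*Proof.* In both constructions, replace each point of $T$ by $k$ copies. The $3k$ copies of the points of a row form one cell of $M_2$.

(1) For each $i\le k$, let the $i$-th copies of the points of a triple form a cell of $M_1$. Then

$$\varphi(S)-c|S|=\sum_z\Big([S\cap z\ne\emptyset]-\big(\tfrac\lambda{3k}+c\big)|S\cap z|\Big)-\lambda\sum_y\Big([S\cap y\ne\emptyset]-\tfrac{|S\cap y|}{3k}\Big).$$

The term of a cell $z$ with $|S\cap z|=j$ is $\sum_{i\le j}(c_i-c)$. The terms of the second sum are nonnegative. This proves (13), and the color classes give tightness.

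For $c$ in the window, a cell with $j\ne1$ loses a positive constant, and so does a partly filled cell $y$. Apply Lemma III.4(1) to the indicator of $S$ on the first copies.

(2) Let all $3k$ copies of the points of a triple form one cell of $M_1$. First take $b=0$. Let $n_x$ be the number of copies of $x$ in $S$. The terms $\binom{n_x}2$ cancel in $\varphi(S)$, so $\varphi(S)-c|S|$ is affine in each $n_x$. We may therefore assume $n_x\in\{0,k\}$. Let $j_z$ be the number of selected points of the triple $z$. For a row with $j$ selected points, $\binom j2$ equals $j-1$ if the row is split and $j$ otherwise. Hence

$$\varphi(S)-c|S|=k\sum_z\Big(k\Big(j_z-\binom{j_z}2\Big)-cj_z\Big)-k^2\cdot\#\{\text{split rows}\}.$$

The increments of $j-\binom j2$ are $1,0,-1$. We conclude as in part (1).

For $b>0$, add $b$ anchors as in Section IV-A, with $K\ge2b+8k$. Let $b_z$ be the number of anchors of $z$ in $S$, and let $S'$ be $S$ without its anchors. Then

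$$\varphi(S)\le\varphi(S')+\sum_z\Big(\tfrac{K-1}2b_z-\binom{b_z}2-b_z|S'\cap z|\Big).$$

Equality holds if the anchors in $S$ form whole cells of $M_2$. We claim that the slopes are $\frac{K-1}2-j$ for $0\le j<b$, on parts of size $m$, followed by $k-b,\,-b,\,-k-b$ on parts of size $km$.

Increasing any $b_z$ by one raises the right side by more than $k$. So for $c\le k$ we may set every $b_z=b$, and then apply the case $b=0$ with $c+b$ in place of $c$. For $c>k$ we have $\varphi(S')-c|S'|\le0$, and dropping the terms $-b_z|S'\cap z|$ gives (13). For tightness, take the layers of anchors in order, followed by the color classes. ∎

Now let $X$ consist of a test region of density $\tau<1/2$ and of tight regions whose slopes all lie in its window. Let $f$ be the nonincreasing step function on $(0,1)$ that lists all slopes, each on an interval whose length is the density of its part. Put

$$J(W)=\int_0^1fW,\qquad v=\sup_{W\in\mathcal W}J(W).$$

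**Lemma B.2.** *If $T$ is colorable, then $\sup_{\mu\in P_n}I(\mu)\ge v$. If $T$ is frustrated, then every prior $\mu$, with profile $W$, satisfies*

$$I(\mu)\le J(W)-\gamma\tau\big(W(\tau)-W(1-\tau)\big),$$

*where $\gamma>0$ depends neither on $T$ nor on the densities of the regions.*

*Proof.* In the colorable case, order the parts by decreasing slope, keeping their order within each region. Apply Lemma II.3 to any $W\in\mathcal W$, matching the parts with consecutive intervals. Every level set of the resulting prior is a union of initial parts. Tightness and (3) then give $I(\mu)=J(W)$.

For the upper bound, let $\psi(s)=\int_0^sf$, and let $S$ have density $s$. Take for $c$ a one-sided limit of $f$ at $s$, and sum (13) over the regions. This gives

$$\varphi(S)/N\le cs+\int_0^1(f-c)^+=\psi(s).$$

The parts of the test region lie at the two ends of $(0,1)$. So if $s\in[\tau,1-\tau]$, then $c$ is one of the finitely many slopes of the other regions, and it lies in the window. In the frustrated case, the bound then improves to $\psi(s)-\gamma\tau$.

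Apply these bounds to the sets $\{N\mu>t\}$ and integrate over $t$. The terms $\psi(s)$ integrate to $J(W)$. The improvement applies whenever $W(1-\tau)<t<W(\tau)$. ∎

Call $W\in\mathcal W$ *$\zeta$-flat* if $W(\tau)-W(1-\tau)\le\zeta$. For such a profile, put $p=\int_0^\tau W\le\rho(\tau)$. Then $W(1-\tau)\le(1-p)/(1-2\tau)$. So for every $s\in(0,1)$,

$$\int_0^sW\le p+s\Big(\frac{1-p}{1-2\tau}+\zeta\Big)\le\sigma+(1-\sigma)s+\zeta+o(1). \tag{14}$$

Here $o(1)$ tends to $0$ with $\tau$, uniformly in $s$ and $W$.

**Proof of Theorem III.2.** By Lemma II.4 and continuity, there are $d>0$ and an open interval of values $\alpha$ on which $\rho(\alpha)\ge\sigma+(1-\sigma)\alpha+d$. Fix a power of two $k\ge2$ with $1/(k-1)\le d/4$.

We use a test region of density $\tau$, a region $A$ whose density $\alpha$ lies in this interval, and a region $B$ on the rest of $X$.

- For ME, let $1\le\lambda\le3k$ and use Lemma B.1(1). Let $A$ be a $(3k-1)$-region and $B$ a $2k$-region.
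- For GE, use Lemma B.1(2) with $b=0$. Let $A$ be a $2k$-region and $B$ a 2-region.

In both cases, the slopes $c_A>c_B$ of $A$ and $B$ lie in the window. Let $c_1$ be the top slope of the test region. The ratio $(c_1-c_A)/(c_A-c_B)$ equals $\frac2{3(k-1)}$ for ME and $\frac1{2(k-1)}$ for GE. So it is at most $d/4$.

Let $\tilde f=(f-c_B)/(c_A-c_B)$. This function lies between $1$ and $1+d/4$ on $(0,\alpha+\tau/3)$, and it is $0$ from there to $1-2\tau/3$. On the last interval it lies in $[-C,0]$, where $C$ depends only on $k$. A profile has mass at most $\tau$ on that interval. Hence

$$\sup_{W\in\mathcal W}\int\tilde fW\ge\rho(\alpha)-C\tau.$$

On the other hand, (14) shows that every $(d/4)$-flat profile satisfies

$$\int\tilde fW\le\sigma+(1-\sigma)\alpha+d/2+o(1).$$

We can therefore fix $\tau$, independently of $\lambda$, so that every $(d/4)$-flat profile has $J(W)\le v-(c_A-c_B)d/4$. By Lemma B.2, every other profile loses at least $\gamma\tau d/4$ when $T$ is frustrated. So there is a constant $\gamma'>0$ such that

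$$\sup I\ge v\ \text{ if $T$ is colorable},\qquad \sup I\le v-\gamma'\ \text{ if $T$ is frustrated}.$$

For GE, this is the required gap, since $v\ge J(1)>0$.

For ME, the value $v$ is a continuous function of $\lambda$. At $\lambda=1$ we have $v\ge J(1)>0$. At $\lambda=3k$ no slope is positive, so $v\le0$. Fix $\lambda\in(1,3k]$ with $v=0$. Every cell of $M_2$ has at most $3k$ elements, so $1/(3k)\le V_2\le1$. Hence $\sup V_1/V_2$ is at least $\lambda$ for colorable systems and at most $\lambda-\gamma'$ for frustrated ones. Taking logarithms gives the gap. ∎

**Proof of Theorem IV.2.** For ME take $\lambda=1$. For both definitions, the question is then whether $I\le0$ on $P_n$. Since $\sigma=0$, there is a power of two $F$ with $\rho(1/F)<1$.

We use a test region of density $\tau$, a 2-region $A$ of density $(1-\tau)\alpha$, and a region $B$ on the rest of $X$. The slope of $A$ is $1/2$ for both definitions.

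- For ME, use Lemma B.1(1) with $k=1$, whose window is $(-1/3,2/3)$. In $B$, each cell of $M_1$ consists of $F$ cells of $M_2$ of size four. Within one such block, $\varphi(S)\le\min(0,1-|S|/4)$. So $B$ is tight, with slope $0$ on a $1/F$ fraction and slope $-1/4$ on the rest.
- For GE, use Lemma B.1(2) with $b=F$ and $k=F+1$, whose window is $(-F,1)$. In $B$, the cells of $M_1$ have size $F$ and those of $M_2$ are singletons. Within one block, $\varphi(S)=-\binom{|S|}2$. So $B$ is tight, with slopes $0,-1,\dots,-(F-1)$ on equal parts.

In both cases, the slopes of $A$ and $B$ lie in the window.

Write $v=v(\alpha,\tau)$. A profile has mass at most $\rho(s)$ on any set of measure $s$, and $\sigma=0$. So $v$ is continuous in $(\alpha,\tau)$, including at $\tau=0$. We have $v(0,0)\le-(1-\rho(1/F))/4<0$.

At $\tau=0$, the value $J(1)=\int f$ is an increasing affine function of $\alpha$, with a zero $\alpha_1\in(0,1)$. Since $P\ne E_0$, some profile is nonconstant. Two nonconstant nonincreasing functions are positively correlated, so $v(\alpha_1,0)>0$. Choose $\alpha_2<\alpha_1$ with $v(\alpha_2,0)>0$. For $\alpha\in[0,\alpha_2]$ and small $\tau$, the value $J(1)$ is below a negative constant.

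The function $f$ is a constant plus a nonnegative combination of indicators of intervals $(0,s)$. So (14) gives, for every $\zeta$-flat profile,

$$J(W)\le J(1)+(\max f-\min f)(\zeta+o(1)).$$

Fix $\zeta$ and $\tau$ so small that this is negative for all $\alpha\in[0,\alpha_2]$, and that $v(0,\tau)<0<v(\alpha_2,\tau)$. By continuity, there is an open set of $\alpha\in(0,\alpha_2)$ with $0<v(\alpha,\tau)<\gamma\tau\zeta/2$, where $\gamma$ is the constant of Lemma B.2. Fix such an $\alpha$.

If $T$ is colorable, Lemma B.2 gives $\sup I\ge v>0$. If $T$ is frustrated, a prior with a $\zeta$-flat profile has $I\le J(W)<0$, and any other prior in $P_n$ has $I\le v-\gamma\tau\zeta<0$. This proves hardness.

For membership in coNEXP, let $\Lambda$ be rational. The priors of $D_\Lambda$ whose probabilities are in a given order form a rational polytope, and $I$ is linear on it. If $I$ is positive somewhere on this polytope, it is positive at a vertex. A vertex has $2^{O(n)}$ bits, so it can be guessed and checked in exponential time. ∎

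**Proof of Theorem V.2.** Let $y(x)$ and $z(x)$ be the cells containing $x$, and write $q=a/b$ with $b>0$. By (1), $\Delta_{SE}(U)\le q$ is equivalent to

$$\prod_x|y(x)|^b\le2^{aN}\prod_x|z(x)|^b.$$

Each factor is computable in polynomial space. Iterated multiplication of integers takes space logarithmic in the length of its input [18], and that length is exponential here. So the test is in PSPACE.

For $E_1$, let $j=\max_y|M_1(y)|$. The difference $\Delta_{SE}(\mu)$ is at most the conditional entropy of the output of $M_1$ given that of $M_2$, and hence at most $\log j$. This value is attained by the uniform prior on $j$ inputs of one cell $y$ with distinct outputs under $M_1$. So a violation is witnessed by $\lfloor2^q\rfloor+1$ inputs, and the problem is in coNP. ∎
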